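\documentclass[reqno,letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\e{\epsilon}
\def\1{\mathbf 1}
\newcommand{\mx}[1]{\mathbf{#1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Dependency graphs and log-Sobolev inequalities]{Random matrices with a dependency graph, and dimension-free mollified log-Sobolev inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mx X$ be a random vector whose coordinates are bounded by $R$ and have a dependency graph of maximum degree $D$, and let $\mx Z$ be an independent standard normal vector. We prove that the law of $\mx X+\sqrt t\,\mx Z$ satisfies a log-Sobolev inequality with constant $6t$, in every dimension, as soon as $t\ge10(D+1)R^2$. This threshold has the correct order: for $D\ge22$ and $t\le DR^2/800$, no dimension-free bound exists. For subgaussian coordinates, the inequality holds above a threshold polynomial in $D$. We deduce this from a general criterion: if the partition function has no complex zeros in weak external fields, then enough Gaussian noise produces a dimension-free log-Sobolev inequality. For symmetric $N\times N$ matrices whose $\sqrt N$-scaled entries are of this kind, with $D$ fixed, it follows that linear statistics of band-limited test functions have subgaussian fluctuations of size $O(1/N)$. If the scaled entries are only uniformly square integrable and $D=o(\log^2N)$, the empirical spectral distribution is almost surely asymptotic to its mean.
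\end{abstract}

\maketitle

\section{Introduction}

A basic question about a random matrix ensemble is whether its spectrum is self-averaging. Let $X_N$ be a real symmetric $N\times N$ random matrix with eigenvalues $\lambda_1^N\le\cdots\le\lambda_N^N$, and let
\[ \mu_N=\frac1N\sum_{j=1}^N\delta_{\lambda_j^N} \]
be its {\em empirical spectral distribution (ESD)}. Suppose the entries of $\sqrt NX_N$ are independent up to symmetry and satisfy a common log-Sobolev inequality. Guionnet and Zeitouni \cite{GZ} showed that the {\em linear statistics} $\int f\,d\mu_N$, for Lipschitz $f$, then have subgaussian fluctuations of size $O(1/N)$.

Kemp and Zimmermann \cite{KZ} adapted this approach to correlated entries. They proved that $\mu_N$ is asymptotic to its mean in probability when the scaled entries are uniformly square integrable and split into independent blocks of size $o(\log N)$. Polaczyk \cite{Po} later reached the optimal block size $o(N^2)$. Both results concern product measures. They do not cover an ensemble in which each entry is correlated with its four neighbors, since such an ensemble may consist of a single block. Overlapping correlations have been treated by other methods: see \cite{AZ} for finite-range dependence, \cite{BMP} for functions of an i.i.d.\ field, and \cite{EKS} for local laws under decay conditions on cumulants. Those papers identify the limiting spectrum, which we do not attempt. Our aim is to find the functional inequality that survives when the product structure is lost.

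A graph $G$ on a finite set $V$ is a {\em dependency graph} for $(X_v)_{v\in V}$ if $(X_v)_{v\in A}$ and $(X_v)_{v\in B}$ are independent whenever $A,B\subset V$ are disjoint and no edge joins them. Independent blocks correspond to a disjoint union of cliques. Every finitely dependent field on a graph of bounded degree is covered, including those, like the colorings of \cite{HL}, that are not finite-range functions of independent variables. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\begin{theorem}\label{t.RM}
Let $X_N$ be a real symmetric $N\times N$ random matrix whose entries on and above the diagonal have a dependency graph of maximum degree at most $D_N$.
\begin{itemize}
\item[(1)] Suppose the entries of $\sqrt N(X_N-\E X_N)$ are bounded by $R$, and put $\sigma^2=(D_N+1)R^2$. Let $f(x)=\int e^{i\xi x}\varrho(d\xi)$ for a finite complex measure $\varrho$ such that
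\[ \|f\|_\sigma:=\int|\xi|\,e^{C\sigma|\xi|}\,|\varrho|(d\xi)<\infty. \]
Then for all $\e>0$,
\[ \P\left(\left|\int f\,d\mu_N-\E\int f\,d\mu_N\right|\ge\e\right)\le2\exp\left(\frac{-N^2\e^2}{C\sigma^2\|f\|_\sigma^2}\right). \]
If instead each entry $W$ of $\sqrt N(X_N-\E X_N)$ satisfies $\E e^{W^2/K^2}\le2$, the same holds with $\sigma^2=(D_N+1)^3\log(D_N+2)K^2$.
\item[(2)] Suppose the variables $N[X_N]_{ij}^2$, over all $N,i,j$, are uniformly integrable, and $D_N=o(\log^2N)$. Then for every $f\in C_b(\R)$,
\[ \int f\,d\mu_N-\E\int f\,d\mu_N\to0\qquad\text{almost surely.} \]
\end{itemize}
\end{theorem}

For instance, the degree condition in (2) holds if any two sets of entries at distance greater than $r_N$ in the upper triangle are independent, where $r_N=o(\log N)$.

Theorem \ref{t.RM} is an application of our main result, which concerns {\em mollified log-Sobolev inequalities}. Let $\mx X$ be a random vector in $\R^n$ with law $\mu$, and let $\mx Z$ be an independent standard normal vector. Write $\gamma_t$ for the law of $\sqrt t\,\mx Z$, and $\Ent_\nu(F)=\int F\log F\,d\nu-\int F\,d\nu\,\log\int F\,d\nu$. We denote by $c(t)$ the least constant such that
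\[ \Ent_{\mu*\gamma_t}(f^2)\le c(t)\int|\nabla f|^2\,d(\mu*\gamma_t) \]
for all smooth $f$ with $f$ and $\nabla f$ bounded. Gross's inequality \cite{Gr} says that $c(t)=2t$ when $\mx X$ is constant.

Zimmermann \cite{Zi} proved that $c(t)<\infty$ for every bounded real random variable. Wang and Wang \cite{WW} extended this to $\R^n$, and quantitative bounds were given in \cite{KZ,BGMZ}. Chen, Chewi and Niles-Weed \cite{CCN} removed the explicit dependence on dimension: if $|\mx X|\le\rho$, then $c(t)\le12(4\rho^2+t)e^{4\rho^2/t}$. However, a vector with $n$ coordinates of size one has $\rho^2=n$. To get a useful bound one applies the theorem to small blocks and tensorizes, and tensorization requires the blocks to be independent. We show that a dependency graph is enough.

\begin{theorem}\label{t.LSI}
Let $\mx X=(X_v)_{v\in V}$ have a dependency graph of maximum degree at most $D$.
\begin{itemize}
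\item[(1)] Suppose each $X_v$ takes values in a Euclidean ball of radius $R$, of any finite dimension. Then for all $t\ge10(D+1)R^2$,
\[ c(t)\le2t+40(D+1)R^2\le6t. \]
\item[(2)] Suppose each $X_v$ is real and $\E e^{X_v^2/K^2}\le2$. Then $c(t)\le6t$ for all $t\ge C(D+1)^3\log(D+2)K^2$.
\end{itemize}
\end{theorem}

By Herbst's argument, a bound on $c(t)$ forces the centered coordinates to be uniformly subgaussian. So for real coordinates and fixed $D$, this obvious necessary condition is also sufficient for a dimension-free inequality at some noise level.

For independent bounded blocks of bounded size, any $t>0$ will do. Under a dependency graph there is instead a transition, and Theorem \ref{t.LSI}(1) locates it up to an absolute constant.

\begin{theorem}\label{t.sharp}
Let $D\ge22$ and $L\ge1$ be integers. There is a random vector in $\{\pm1\}^n$, with $n\le DL^2$, which has a dependency graph of maximum degree at most $D$ and satisfies
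\[ c(t)\ge\frac t4\,e^{2L}\qquad\text{for all }0<t\le D/800. \]
\end{theorem}

Theorem \ref{t.LSI}(2) comes from a criterion of Lee--Yang type, in which no graph appears.

\begin{theorem}\label{t.zero}
Let $\mx X=(X_v)_{v\in V}$ have real coordinates, and let $a>0$ and $0<\delta\le1$. Suppose that
\begin{equation}\label{e.zero}
\E\prod_{v\in V}\big(1+\phi_v(X_v)\big)\ne0
\end{equation}
for all bounded Borel functions $\phi_v\colon\R\to\C$ with $|\phi_v(x)|\le\delta e^{x^2/a^2}$. Then $c(t)\le6t$ for all $t\ge Ca^2\delta^{-2}\log(2/\delta)$.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1)] The Bakry--\'Emery criterion gives a log-Sobolev inequality for $\mu*\gamma_t$ when the covariance of $\mx X$ is bounded by $t/2$ under {\em every} exponential tilt; cf.\ \cite{BGMZ}. A dependency graph gives no such bound. For fixed $t$, the measures in Theorem \ref{t.LSI} need not even be log-concave (Remark \ref{r.convex}). Hypothesis \eqref{e.zero} involves only weak perturbations of $\mu$.
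\item[(2)] Theorem \ref{t.zero} allows correlations of unbounded range. Suppose $|X_v|\le R$, and for some $\Lambda\ge1$ and all complex $|\psi_v|\le1$, the $k$th cumulant of $\sum_v\psi_v(X_v)$ is $O(k!\,\Lambda^k)$ as $k\to\infty$. The implied constant is arbitrary. Then $\E\exp(z\sum_v\psi_v(X_v))\ne0$ for $|z|<1/\Lambda$, so \eqref{e.zero} holds with $a=R$ and $\delta=1/(6\Lambda)$.
\item[(3)] Theorem \ref{t.LSI} has further consequences for $\mx X$ itself, with no noise added. Corollary \ref{c.poly} gives the Hanson--Wright inequality, and its analogues in every degree, under a dependency graph.
\item[(4)] We do not claim that the power of $D$ in Theorem \ref{t.LSI}(2) is optimal, nor the rate $o(\log^2N)$ and the class of test functions in Theorem \ref{t.RM}.
\end{itemize}
\end{remark}

We prove Theorem \ref{t.RM} in Section \ref{s.RM}, and the other theorems in Section \ref{s.LSI}. Reverse hypercontractivity reduces the log-Sobolev inequality to the statement that Gaussian noise halves relative entropy with respect to $\mu$. We prove that statement by replacing the noise with an observation of $\mx X$ that is more informative but easier to analyze, using the channel comparison of Samorodnitsky \cite{Sa} and Polyanskiy and Wu \cite{PW}. For bounded coordinates, the observation is a sparse random subset of them. The key point is that two such subsets can be placed with no edge between them, so each carries at most half of the entropy. For Theorem \ref{t.zero}, we construct an observation that never takes the conditional law of $\mx X$ out of the zero-free region.

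\section{Symmetric Random Matrices with a Dependency Graph}\label{s.RM}

\subsection{Removing the Noise}

In \cite{KZ}, the noise is removed by letting $t\downarrow0$. Theorem \ref{t.sharp} shows that no dimension-free inequality is available in that limit. We keep $t$ large and invert the convolution instead.

\begin{lemma}\label{l.invert}
Let $F\colon\C^n\to\C$ be entire and of at most exponential growth, and put $\widetilde F(\mx y)=\E F(\mx y+i\sqrt t\,\mx Z)$. Then $\E\widetilde F(\mx x+\sqrt t\,\mx Z)=F(\mx x)$ for all $\mx x\in\R^n$.
\end{lemma}

\begin{proof}
Let $\mx Z'$ be an independent copy of $\mx Z$. The law of $\mx Z+i\mx Z'$ is invariant under multiplication by $e^{i\theta}$. Average $\E F(\mx x+e^{i\theta}\sqrt t(\mx Z+i\mx Z'))$ over $\theta$ and use the mean value property.
\end{proof}

Thus $F(\mx X)$ is a conditional expectation of $\widetilde F(\mx Y)$, where $\mx Y=\mx X+\sqrt t\,\mx Z$. By Jensen's inequality, it inherits every $L^p$ or Orlicz norm bound on the fluctuations of $\widetilde F(\mx Y)$.

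We first record what this gives for polynomials. For a $k$-tensor $A$ and a partition $\mathcal J=\{J_1,\dots,J_r\}$ of $\{1,\dots,k\}$, let $\|A\|_{\mathcal J}$ be the supremum of $\sum_{\mx i}A_{\mx i}\prod_lx^{(l)}_{\mx i_{J_l}}$ over arrays $x^{(l)}$ of Euclidean norm at most $1$.

\begin{corollary}\label{c.poly}
Let $\mx X$ have real coordinates and satisfy the hypotheses of Theorem \ref{t.LSI}(1) or (2). Put $\sigma^2=(D+1)R^2$ or $\sigma^2=(D+1)^3\log(D+2)K^2$, respectively. For every real polynomial $F$ of degree $d$ and every $p\ge2$,
\[ \|F(\mx X)-\E F(\mx X)\|_p\le C_d\sum_{k=1}^d\sigma^k\sum_{\mathcal J}p^{|\mathcal J|/2}\,\|\E\nabla^kF(\mx X)\|_{\mathcal J}, \]
where $\mathcal J$ runs over the partitions of $\{1,\dots,k\}$ and $C_d$ depends only on $d$.
\end{corollary}

\begin{proof}
Take $t=C\sigma^2$, so that $c(t)\le6t$. Adamczak and Wolff \cite[Thm.\ 1.2]{AW} proved the displayed inequality for every random vector with log-Sobolev constant $O(\sigma^2)$. Apply their result to $\mx Y$ and the polynomial $\widetilde F$. Lemma \ref{l.invert} gives $\E\nabla^k\widetilde F(\mx Y)=\E\nabla^kF(\mx X)$, and Jensen's inequality completes the proof.
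\end{proof}

For independent coordinates this is \cite[Thm.\ 1.4]{AW}. For $d=1$ and bounded coordinates it is Janson's inequality \cite{Ja}, up to constants.

\subsection{The Proof of Theorem \ref{t.RM}}

We use the norm
\[ \|W\|_{\psi_2}=\inf\{r>0\colon\E e^{|W|^2/r^2}\le2\}. \]
Herbst's argument \cite[\S2.3]{AGZ} gives $\|g(\mx Y)-\E g(\mx Y)\|_{\psi_2}\le C\sqrt{c(t)}\,\|g\|_{\mathrm{Lip}}$.

\begin{proof}[Proof of Theorem \ref{t.RM}(1)]
For $\mx x=(x_{jk})_{j\le k}$, let $M(\mx x)$ be the symmetric matrix with entries $x_{jk}/\sqrt N$. Then $\|M(\mx x)\|_{\mathrm{HS}}\le\sqrt{2/N}\,|\mx x|$. Write $X_N=M(\mx X)$. By Theorem \ref{t.LSI} and translation invariance, $c(t)\le6t$ for $t=C\sigma^2$. Put
\[ F_\xi(\mx z)=\frac1N\Tr e^{i\xi M(\mx z)},\qquad\xi\in\R. \]
For real symmetric $A,B$, the Lie product formula gives $\|e^{iA+B}\|\le e^{\|B\|}$. The derivative of $F_\xi$ in the direction $\mx h$ is $\frac{i\xi}N\Tr(e^{i\xi M(\mx z)}M(\mx h))$. Hence, by the Cauchy--Schwarz inequality,
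\[ \|\widetilde F_\xi\|_{\mathrm{Lip}}\le\frac{\sqrt2\,|\xi|}N\,\E e^{u\|M(\mx Z)\|},\qquad u=\sqrt t\,|\xi|. \]
Since $\E\|M(\mx Z)\|\le C$, Gaussian concentration bounds the last expectation by $e^{Cu+u^2/N}$. For $u\le N$, Herbst's argument and Lemma \ref{l.invert} therefore give
\[ \|F_\xi(\mx X)-\E F_\xi(\mx X)\|_{\psi_2}\le\frac{Cu\,e^{Cu}}N. \]
For $u>N$ this bound is trivial, because $|F_\xi(\mx X)|\le1$. Now $\int f\,d\mu_N=\int F_\xi(\mx X)\,\varrho(d\xi)$, so the triangle inequality bounds the $\psi_2$ norm of its fluctuation by $C\sigma\|f\|_\sigma/N$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.RM}(2)]
First let $f$ be a Schwartz function with compactly supported Fourier transform. Given $\e\in(0,1)$, choose $R$ such that
\[ \E\big(N[X_N]_{ij}^2\1_{\{\sqrt N|[X_N]_{ij}|>R\}}\big)\le\e\qquad\text{for all }N,i,j. \]
Let $\widehat X_N$ be $X_N$ with the entries of modulus greater than $R/\sqrt N$ replaced by $0$, and let $\widehat\mu_N$ be its ESD. Truncation preserves the dependency graph. Part (1) applies with $\sigma=2R\sqrt{D_N+1}=o(\log N)$, so $\sigma\|f\|_\sigma\le N^{o(1)}$. By the Borel--Cantelli lemma, $\int f\,d\widehat\mu_N-\E\int f\,d\widehat\mu_N\to0$ almost surely.

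To control the truncation error, put
\[ U_N=\sum_{i\le j}\min([X_N]_{ij}^2,1)\,\1_{\{\sqrt N|[X_N]_{ij}|>R\}},\qquad\text{so that }\E U_N\le\e N. \]
The entries of $X_N-\widehat X_N$ of modulus at most $1$ form a matrix whose squared Hilbert--Schmidt norm is at most $2U_N$. The other entries form a matrix of rank at most $2U_N$. The Hoffman--Wielandt inequality and eigenvalue interlacing give
\begin{equation}\label{e.trunc}
\left|\int f\,d\mu_N-\int f\,d\widehat\mu_N\right|\le\|f'\|_\infty\sqrt{\frac{2U_N}N}+\|f'\|_1\frac{2U_N}N.
\end{equation}
As in \cite{Ja}, color the graph properly with $\Delta=D_N+1$ colors. Within a color class the summands of $U_N$ are independent and lie in $[0,1]$. H\"older's inequality over the classes gives $\E e^{U_N/\Delta}\le e^{(e-1)\e N/\Delta}$. Hence $\P(U_N\ge3\e N)\le e^{-\e N/\Delta}$, which is summable. So the right side of \eqref{e.trunc} is $O(\sqrt\e)$ in expectation, and also almost surely for large $N$. Letting $\e\downarrow0$ along a sequence proves the claim for $f$.

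Such functions are uniformly dense in $C_0(\R)$, so the claim holds on $C_0(\R)$. Finally, $\E\int x^2\,d\mu_N$ is bounded. Thus for each $\e$ there is $\chi\in C_c(\R)$ with $0\le\chi\le1$ and $\E\int(1-\chi)\,d\mu_N\le\e$ for all $N$. Applying the claim to $\chi$ and $f\chi$ extends it to $f\in C_b(\R)$.
\end{proof}

\section{Mollified Log-Sobolev Inequalities without Independence}\label{s.LSI}

Write $H(\nu|\mu)$ for relative entropy, and $P_tF(\mx x)=\E F(\mx x+\sqrt t\,\mx Z)$. We use the chain rule and the data processing inequality for $H$, together with the variational bound
\begin{equation}\label{e.DV}
\int g\,d\nu\le H(\nu|\mu)+\log\int e^g\,d\mu.
\end{equation}

\subsection{From Entropy Contraction to the Log-Sobolev Inequality}

\begin{proposition}\label{p.contract}
Let $\mu$ be a probability measure on $\R^n$, and let $s>0$. Suppose that
\begin{equation}\label{e.contract}
H(\nu*\gamma_s|\mu*\gamma_s)\le\tfrac12H(\nu|\mu)\qquad\text{for all probability measures }\nu.
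\end{equation}
Then $c(t)\le2t\,\frac{t+s}{t-s}$ for all $t>s$. In particular, $c(t)\le2t+8s\le6t$ for $t\ge2s$.
\end{proposition}

\begin{proof}
Let $F$ be smooth, bounded above and away from $0$, with $\int P_tF\,d\mu=1$. Put
\[ d\nu=P_tF\,d\mu,\qquad\mathcal E=P_t(F\log F)-P_tF\log P_tF. \]
As in \cite{CCN}, we begin with the decomposition
\begin{equation}\label{e.decomp}
\Ent_{\mu*\gamma_t}(F)=\int\mathcal E\,d\mu+H(\nu|\mu).
\end{equation}

Let $T_\rho g(\mx z)=\E g(\rho\mx z+\sqrt{1-\rho^2}\,\mx Z)$. Borell's reverse hypercontractive inequality \cite{Bo} states that $\|T_\rho g\|_{L^q(\gamma_1)}\ge\|g\|_{L^p(\gamma_1)}$ for positive $g$, whenever $q<p<1$ and $\rho^2\le\frac{1-p}{1-q}$. Here the $L^0$ norm is the geometric mean. Take $g=F(\mx x+\sqrt t\,\cdot)$, $q=0$ and $\rho^2=1-p=s/t$. This gives the first inequality in
\[ P_s(\log P_{t-s}F)\ \ge\ \frac1p\log P_t(F^p)\ \ge\ \log P_tF-\frac s{t-s}\,\frac{\mathcal E}{P_tF}. \]
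The second is Jensen's inequality, in the form
\[ \log\frac{P_t(F\cdot F^{p-1})}{P_tF}\ge(p-1)\frac{P_t(F\log F)}{P_tF}. \]
Now integrate against $\nu$. Since $\int P_{t-s}F\,d(\mu*\gamma_s)=1$, we get from \eqref{e.DV} and \eqref{e.contract} that
\[ H(\nu|\mu)-\frac s{t-s}\int\mathcal E\,d\mu\le\int\log P_{t-s}F\,d(\nu*\gamma_s)\le\tfrac12H(\nu|\mu). \]
Hence $H(\nu|\mu)\le\frac{2s}{t-s}\int\mathcal E\,d\mu$. By Gross's inequality, $\mathcal E\le2tP_t|\nabla\sqrt F|^2$. Insert these two bounds in \eqref{e.decomp}, take $F$ proportional to $f^2+\e$, and let $\e\downarrow0$.
\end{proof}

\subsection{Comparing Channels}

A {\em channel} is a Markov kernel $Q$, and $\alpha Q$ denotes the law of its output when the input has law $\alpha$. For two channels with the same input space, write $Q\preceq Q'$ if
\[ H(\alpha Q|\beta Q)\le H(\alpha Q'|\beta Q')\qquad\text{for all input laws }\alpha,\beta. \]
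This is the ``less noisy'' order of information theory. It is preserved if both channels are applied to the same function of a larger input. The next two lemmas are essentially known, see \cite[\S6]{PW} and \cite{MP}; we include the short proofs.

\begin{lemma}\label{l.tensor}
Let $Q_j\preceq Q_j'$ for $1\le j\le r$, all with the same input space. Let $Q$ apply $Q_1,\dots,Q_r$ to the input, conditionally independently, and define $Q'$ likewise. Then $Q\preceq Q'$.
\end{lemma}

\begin{proof}
Replace the channels one at a time. By the chain rule, the relative entropy of all the outputs is that of the outputs other than the $j$th, plus an average of $H(\alpha'Q_j|\beta'Q_j)$. Here $\alpha',\beta'$ are the conditional laws of the input given those other outputs. Replacing $Q_j$ by $Q_j'$ can only increase the second term.
\end{proof}

\begin{lemma}\label{l.var}
Suppose that for every bounded function $g$ of the output of $Q$, there is a bounded function $\tilde g$ of the output of $Q'$ which, at every input, has the same mean as $g$ and no larger variance. Then $Q\preceq Q'$.
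\end{lemma}

\begin{proof}
We have
\[ \chi^2(\alpha Q|\beta Q)=\sup_g\left\{2\int g\,d(\alpha Q-\beta Q)-\Var_{\beta Q}(g)\right\}. \]
By the law of total variance, replacing $(Q,g)$ with $(Q',\tilde g)$ does not decrease the expression in braces. So $\chi^2(\alpha Q|\beta Q)\le\chi^2(\alpha Q'|\beta Q')$ for all $\alpha,\beta$. Now apply the identity $H(\alpha|\beta)=\int_0^1\chi^2\big(\alpha\,|\,(1-\theta)\alpha+\theta\beta\big)\,d\theta/\theta$ to the output laws.
\end{proof}

\subsection{The Proof of Theorem \ref{t.LSI}(1)}

Put $\Delta=D+1$. For $A\subset V$, let $\overline A$ be the set of vertices in $A$ or adjacent to $A$, and let $\mu_A$ be the marginal of $\mu$ on $A$. The following inequality of Shearer type is the only place where this proof uses the dependency graph.

\begin{proposition}\label{p.Shearer}
Let $S\subset V$ contain each vertex independently with probability $p=1/(5\Delta)$. Then $\E H(\nu_S|\mu_S)\le\frac12H(\nu|\mu)$ for all $\nu$.
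\end{proposition}

\begin{proof}
Let $T$ be independent of $S$ and contain each vertex independently with probability $q=2p$. Put $S'=T\setminus\overline S$. The sets $S,S'$ are disjoint and no edge joins them, so $\mu_{S\cup S'}=\mu_S\otimes\mu_{S'}$. Relative entropy with respect to a product measure is superadditive, so
\begin{equation}\label{e.super}
H(\nu_S|\mu_S)+H(\nu_{S'}|\mu_{S'})\le H(\nu_{S\cup S'}|\mu_{S\cup S'})\le H(\nu|\mu).
\end{equation}
The function $A\mapsto H(\nu_A|\mu_A)$ is increasing. It therefore suffices to show that $S'$ stochastically dominates $S$, and then take expectations in \eqref{e.super}. As in \cite{LSS}, domination follows by coupling one vertex at a time, once we prove that
\begin{equation}\label{e.dom}
\P(v\in S'\mid S'\cap U=A)\ge p
\end{equation}
whenever $v\notin U$ and the event $\{S'\cap U=A\}$ has positive probability.

Given $S=B$, this event has probability
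\[ \1_{\{A\cap\overline B=\emptyset\}}\,q^{|A|}(1-q)^{|U\setminus(A\cup\overline B)|}. \]
Adding one vertex to $B$ multiplies this by at most $(1-q)^{-\Delta}\le(1-q\Delta)^{-1}=\frac53$. By Bayes' formula, every vertex $w$ satisfies
\[ \P(w\in S\mid S'\cap U=A)\le\frac53\cdot\frac p{1-p}\le\frac5{12\Delta}. \]
So the conditional probability that $v\in\overline S$ is less than $\frac12$. The event $\{v\in T\}$ is independent of $(S,T\cap U)$ and has probability $2p$. This proves \eqref{e.dom}.
\end{proof}

\begin{lemma}\label{l.erasure}
If $\alpha,\beta$ are supported in a ball of radius $R$, then $H(\alpha*\gamma_s|\beta*\gamma_s)\le\frac{R^2}sH(\alpha|\beta)$.
\end{lemma}

\begin{proof}
Add Gaussian noise of variance $u$ to the input. Let $\alpha^y,\beta^y$ be the conditional laws of the input given the output $y$, and let $m_\alpha(y),m_\beta(y)$ be their means. The gradient of $\log\frac{d(\alpha*\gamma_u)}{d(\beta*\gamma_u)}$ is $(m_\alpha-m_\beta)/u$. By Pinsker's inequality, $|m_\alpha(y)-m_\beta(y)|^2\le2R^2H(\alpha^y|\beta^y)$. De Bruijn's identity and the chain rule give
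\[ -\frac d{du}H(\alpha*\gamma_u|\beta*\gamma_u)=\frac1{2u^2}\int|m_\alpha-m_\beta|^2\,d(\alpha*\gamma_u)\le\frac{R^2}{u^2}H(\alpha|\beta). \]
By convexity, $H(\alpha*\gamma_u|\beta*\gamma_u)\le2R^2/u\to0$ as $u\to\infty$. Integrate over $u\ge s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.LSI}(1)]
Take $s=5\Delta R^2$. Let $Q_v$ add Gaussian noise of variance $s$ to $X_v$. Let $Q_v'$ output $X_v$ with probability $p=1/(5\Delta)$, and a blank symbol otherwise. The channel $Q_v'$ multiplies the relative entropy of laws of $X_v$ by exactly $p$, so $Q_v\preceq Q_v'$ by Lemma \ref{l.erasure}. Lemma \ref{l.tensor} and Proposition \ref{p.Shearer} give
\[ H(\nu*\gamma_s|\mu*\gamma_s)\le\E H(\nu_S|\mu_S)\le\tfrac12H(\nu|\mu). \]
Now apply Proposition \ref{p.contract}.
\end{proof}

\subsection{The Proof of Theorem \ref{t.zero}}

Erasures are of no use here. Revealing a coordinate exactly is a strong perturbation, about which \eqref{e.zero} says nothing. Moreover, Lemma \ref{l.erasure} has no analogue for unbounded inputs. We will use a family of exponential clocks instead.

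We make two reductions. First, rescale $\mx X$ so that $a^{-2}=1260+\log(1/\delta)$. It then suffices to prove $c(t)\le6t$ for $t\ge C\delta^{-2}$. Second, round each coordinate toward $0$ onto the finite grid $2^{-m}\mathbb Z\cap[-m,m]$. This preserves \eqref{e.zero}, and log-Sobolev inequalities with a fixed constant pass to weak limits. So we may assume that the coordinates lie in this grid. By Proposition \ref{p.contract}, we need only prove \eqref{e.contract} for some $s\le C\delta^{-2}$.

Put $\e=\delta/8$ and
\[ h(x)=\begin{cases}\e,&|x|<1,\\252\,\lfloor|x|\rfloor^2,&|x|\ge1.\end{cases} \]
Call a function $\ell$ on the grid {\em admissible} if $0\le\ell\le e^h$ everywhere and $\ell\ge e^{-\e}$ on $(-1,1)$. An {\em admissible tilt} of $\mu$ is a probability measure proportional to $\prod_v\ell_v(x_v)\,\mu(d\mx x)$, with each $\ell_v$ admissible. The next lemma is a Pinsker inequality for all the marginals of such a tilt at once. The passage from zero-freeness to covariance bounds follows \cite{AASV,CLV}.

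\begin{lemma}\label{l.Pinsker}
Let $\pi$ be an admissible tilt, with marginals $\pi_v$. Then $\int h\,d\pi_v\le1$ for all $v$. Moreover, for every probability measure $\alpha$, the numbers $d_v=\int h\,d|\alpha_v-\pi_v|$ satisfy
\[ \sum_v\min(d_v,d_v^2)\le2H(\alpha|\pi). \]
\end{lemma}

\begin{proof}
Fix real functions $\psi_v$ with $|\psi_v|\le h$. For complex $z,\zeta$ with $|z|\le2$ and $|\zeta|\le1$,
\[ \big|\ell_ve^{z\psi_v}(1+\zeta\psi_v)-1\big|\le\begin{cases}e^{4\e}-1\le\delta,&|x|<1,\\ e^{4h}+1\le e^{1260x^2},&|x|\ge1.\end{cases} \]
In both cases this is at most $\delta e^{x^2/a^2}$. Let $\Xi(\mx z)=\int\exp(\sum_vz_v\psi_v(x_v))\,d\pi$. By \eqref{e.zero}, we have $\Xi+\zeta\,\partial_v\Xi\ne0$ whenever $\|\mx z\|_\infty\le2$ and $|\zeta|\le1$. Therefore $\Xi\ne0$ and $|\partial_v\log\Xi|\le1$ on this polydisc. Taking $\mx z=0$ and $\psi_v=h$ gives the first claim.

Let $\mx z$ be real with $\|\mx z\|_\infty\le1$. Cauchy's estimate for $\partial_v\log\Xi$, in the direction of an arbitrary sign vector, gives $\sum_w|\partial_w\partial_v\log\Xi(\mx z)|\le1$. So the Hessian of $\log\Xi$ has operator norm at most $1$ on the real unit cube, and there
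\[ \log\Xi(\mx z)\le\sum_vz_v\int\psi_v\,d\pi_v+\tfrac12|\mx z|^2. \]
By \eqref{e.DV},
\[ \sum_v\left(z_v\int\psi_v\,d(\alpha_v-\pi_v)-\tfrac12z_v^2\right)\le H(\alpha|\pi). \]
Choose $\psi_v=h\operatorname{sgn}(\alpha_v-\pi_v)$ and $z_v=\min(d_v,1)$.
\end{proof}

We now define the clocks. Write a point of the grid as
\begin{equation}\label{e.digits}
x=k^+-k^--1+\sum_{i=1}^{m+1}2^{1-i}b_i,\qquad k^\pm=\lfloor\max(\pm x,0)\rfloor,\quad b_i\in\{0,1\}.
\end{equation}
Put $\e_i=2^{-i/2}\e/3$, so that $\sum_i\e_i\le\e$. Given $x$, run independent exponential clocks with rates
\[ r_i(x)=1+\e_ib_i\quad(1\le i\le m+1),\qquad r_j^\pm(x)=14j\,\1_{\{k^\pm<j\}}\quad(1\le j\le m). \]
Each clock rings at most once. We record which clocks ring during $[0,1]$, and when. Let $\mathcal C$ be the channel that does this independently for every coordinate of $\mx x$.

\begin{lemma}\label{l.clocks1}
For some $s\le C\delta^{-2}$, we have $H(\nu*\gamma_s|\mu*\gamma_s)\le H(\nu\mathcal C|\mu\mathcal C)$ for all $\nu\ll\mu$.
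\end{lemma}

\begin{proof}
Add independent Gaussian noise of variance $1$ to each of $k^\pm$, and of variance $\tau_i=32/\e_i^2$ to each $b_i$. Recombining these outputs by \eqref{e.digits} gives $x$ plus Gaussian noise of variance
\[ s=2+\sum_i4^{1-i}\tau_i\le2+1152\,\e^{-2}. \]
By data processing and Lemma \ref{l.tensor}, it suffices to compare each of these Gaussian channels with the corresponding clocks. We use Lemma \ref{l.var} and the following consequence of the Cauchy--Schwarz inequality, for a standard normal variable $Z$:
\begin{equation}\label{e.CS}
|P_\tau g(y')-P_\tau g(y)|^2\le\big(e^{(y'-y)^2/\tau}-1\big)\Var g(y+\sqrt\tau Z).
\end{equation}

{\em The digit $b_i$.} Let $u_b=P_{\tau_i}g(b)$. The probabilities that the $i$th clock rings, for $b=0$ and $b=1$, differ by at least $\e_i/8$. So some affine function of the indicator of ringing has mean $u_b$ and variance at most $16(u_1-u_0)^2/\e_i^2$, for both values of $b$. By \eqref{e.CS} and $e^{1/\tau_i}-1\le2/\tau_i$, this is at most $\Var g(b+\sqrt{\tau_i}Z)$.

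{\em The integer $k=k^\pm$.} Let $u_k=P_1g(k)$. Let $J$ be the largest $j\in\{0,\dots,m\}$ such that none of the clocks with rates $r_1^\pm,\dots,r_j^\pm$ rings. Under the input $k$ we have $J\ge k$, and $\P(J\ge k+l)\le e^{-7l^2}$ for $l\ge1$. Put $\beta_j=e^{-14(j+1)}$ for $j<m$ and $\beta_m=0$, and define
\[ \tilde g(j)=u_j-\frac{\beta_j}{1-\beta_j}(u_{j+1}-u_j). \]
Under the input $k$, we have $J=k$ with probability $1-\beta_k$. Otherwise $J$ has the law that it has under the input $k+1$. Downward induction on $k$ shows that $\tilde g(J)$ has mean $u_k$.

Let $\omega=\Var g(k+Z)$. By \eqref{e.CS}, $|u_{k+l}-u_k|\le\sqrt\omega\,e^{l^2/2}$. It follows that $|\tilde g(k)-u_k|^2\le\omega/100$, and that $|\tilde g(k+l)-u_k|^2\le9\omega e^{4l^2}$ for $l\ge1$. Hence
\[ \Var\tilde g(J)\le\omega\Big(\frac1{100}+9\sum_{l\ge1}e^{-3l^2}\Big)\le\omega. \qedhere \]
\end{proof}

It remains to show that the clocks reveal at most half of the entropy. We follow the conditional law of the input as time passes, in the manner of the localization schemes of Chen and Eldan \cite{CE}.

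\begin{lemma}\label{l.clocks2}
$H(\nu\mathcal C|\mu\mathcal C)\le\frac12H(\nu|\mu)$ for all $\nu\ll\mu$.
\end{lemma}

\begin{proof}
Let $\nu^u,\mu^u$ be the conditional laws of the input given the record up to time $u\in[0,1]$, under the priors $\nu$ and $\mu$. We claim that $\mu^u$ is an admissible tilt for every possible record. Up to a factor that does not depend on $x$, the likelihood of the $i$th digit clock is $e^{-u\e_ib_i}$ if it has not rung, and $(1+\e_ib_i)e^{-u'\e_ib_i}$ if it rang at time $u'$. Both lie in $[e^{-\e_i},e^{\e_i}]$. For the clock with rate $r_j^\pm$, the two likelihoods are $\exp(14ju\1_{\{k^\pm\ge j\}})$ and $\1_{\{k^\pm<j\}}$. So the product of all the likelihoods for one coordinate lies in $[e^{-\e},e^\e]$ if $|x|<1$, and in $[0,e^{\e+14\lfloor|x|\rfloor^2}]$ otherwise. This proves the claim.

Consider a clock with rate function $r$ that has not yet rung. In the filtration of the record, it has intensity $\nu^u(r)$ or $\mu^u(r)$, according to the prior. The likelihood formula for point processes \cite[Ch.\ VI]{Br} gives
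\[ H(\nu\mathcal C|\mu\mathcal C)=\E\int_0^1\sum_r\left(\nu^u(r)\log\frac{\nu^u(r)}{\mu^u(r)}-\nu^u(r)+\mu^u(r)\right)du. \]
The sum is over the clocks that have not rung by time $u$, and the expectation is under the prior $\nu$. Each term is at most $(\nu^u(r)-\mu^u(r))^2/\mu^u(r)$.

Fix a coordinate $v$, and define $d_v$ as in Lemma \ref{l.Pinsker} with $\alpha=\nu^u$ and $\pi=\mu^u$. Since $h\ge\e$, we have $\e|\nu^u(b_i)-\mu^u(b_i)|\le\min(d_v,1)$. So the digit clocks of $v$ contribute at most
\[ \sum_i\tfrac19\,2^{-i}\min(d_v,1)^2\le\tfrac19\min(d_v,d_v^2). \]
For the other clocks, the bound $\int h\,d\pi_v\le1$ gives $\mu^u(k^\pm<j)\ge\frac12$. Put $q_j^\pm=|(\nu^u-\mu^u)(k^\pm\ge j)|$. Then $q_j^\pm\le\min(d_v,1)$ and $\sum_{\pm,j}jq_j^\pm\le d_v/252$. So these clocks contribute at most
\[ 28\sum_{\pm,j}j(q_j^\pm)^2\le\tfrac19\min(d_v,d_v^2). \]
Summing over $v$, and using Lemma \ref{l.Pinsker} and the chain rule, we obtain
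\[ H(\nu\mathcal C|\mu\mathcal C)\le\frac49\int_0^1\E H(\nu^u|\mu^u)\,du\le\frac49H(\nu|\mu). \qedhere \]
\end{proof}

Lemmas \ref{l.clocks1} and \ref{l.clocks2} give \eqref{e.contract}, which proves Theorem \ref{t.zero}.

\subsection{The Proof of Theorem \ref{t.LSI}(2)}

We verify \eqref{e.zero} with $a^2=\Delta K^2$ and $\delta=1/(32\Delta)$, where again $\Delta=D+1$. The argument is the standard induction for polymer models; cf.\ \cite{Do}.

If $|\phi_v(x)|\le\delta e^{x^2/a^2}$, then $\|\phi_v(X_v)\|_{L^\Delta}\le2\delta=1/(16\Delta)$. Color the graph properly with $\Delta$ colors and apply H\"older's inequality to the color classes. This gives
\[ \E\prod_{v\in\Gamma}|\phi_v(X_v)|\le(16\Delta)^{-|\Gamma|}\qquad\text{for all }\Gamma\subset V. \]
Let $\Xi_U=\E\prod_{v\in U}(1+\phi_v(X_v))$, so that $\Xi_\emptyset=1$. We prove by induction on $|U|$ that $|\Xi_{U\setminus\{v\}}|\le(1+1/\Delta)|\Xi_U|$ for all $v\in U$. In particular, $\Xi_U\ne0$.

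Expand the product over subsets of $U$, and group the subsets containing $v$ by the connected component $\Gamma$ of $v$. By the definition of a dependency graph,
\[ \Xi_U=\Xi_{U\setminus\{v\}}+\sum_{\substack{v\in\Gamma\subset U\\ \Gamma\text{ connected}}}\Xi_{U\setminus\overline\Gamma}\ \E\prod_{w\in\Gamma}\phi_w(X_w). \]
Since $|\overline\Gamma|\le\Delta|\Gamma|$, the induction hypothesis gives $|\Xi_{U\setminus\overline\Gamma}|\le e^{|\Gamma|}|\Xi_{U\setminus\{v\}}|$. At most $(e\Delta)^{j-1}$ connected sets of size $j$ contain $v$; see \cite{BCKL}. Hence
\[ \left|\frac{\Xi_U}{\Xi_{U\setminus\{v\}}}-1\right|\le\sum_{j\ge1}(e\Delta)^{j-1}\Big(\frac e{16\Delta}\Big)^j\le\frac1{2\Delta}\le\frac1{\Delta+1}. \]
This closes the induction. Theorem \ref{t.zero} now gives $c(t)\le6t$ for $t\ge C\Delta^3\log(64\Delta)K^2$, as required. \qed

\subsection{The Proof of Theorem \ref{t.sharp}}

We hide one random sign so that it can be read only along paths crossing a rectangle. We then add edges to the graph so that any two such paths are adjacent.

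Consider the grid $\{0,\dots,2L\}\times\{0,\dots,L\}$. Let $\theta$ be a fair random sign. Give each grid point $z$ a spin $\xi_z$, equal to $1$ on the left side, equal to $\theta$ on the right side, and an independent fair sign elsewhere. For each nearest-neighbor bond $b=\{z,z'\}$, put $X_b=\xi_z\xi_{z'}$. There are at most $7L^2$ bonds.

Let $\iota(i,j)=(L+j,i)$, which maps the left $L\times L$ square onto the right one. Define a graph $G$ on the bonds by joining $b$ and $b'$ if they share an endpoint, or if $\iota$ maps an endpoint of one to an endpoint of the other. Its maximum degree is at most $6+2\cdot2\cdot4=22$.

\begin{lemma}\label{l.example}
$G$ is a dependency graph for $(X_b)$.
\end{lemma}

\begin{proof}
Take two lattice paths from the left side to the right side. The first contains a horizontal crossing of the left square, which $\iota$ maps to a vertical crossing of the right square. The second contains a horizontal crossing of the right square. These two crossings meet, so the paths contain bonds that are equal or adjacent in $G$.

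Let $A,B$ be disjoint sets of bonds with no edge of $G$ between them. For $F\subset A$ and $F'\subset B$, write $X_F=\prod_{b\in F}X_b$. It suffices to prove that $\E X_FX_{F'}=\E X_F\,\E X_{F'}$. Both $X_F$ and $X_{F'}$ are monomials in independent fair signs, so this can fail only if they are the same nonconstant monomial. Since $F$ and $F'$ have no common endpoint, that monomial must be $\theta$.

If $X_F=\theta$, then all points of odd $F$-degree lie on the left and right sides, and an odd number of them lie on the right. Each connected component of $F$ has an even number of points of odd degree, so some component joins the two sides. The same holds for $F'$. This contradicts the first paragraph.
\end{proof}

Next we recover $\theta$ from $y_b=X_b+\sqrt u\,Z_b$, where $u\le\frac18$. This is the Peierls argument used to decode planar codes in \cite{DKLP}. Among spin configurations $\xi'$ that equal $1$ on the left side and a constant $\theta'$ on the right, choose one maximizing $\sum_by_bX'_b$, where $X'_{\{z,z'\}}=\xi'_z\xi'_{z'}$. Break ties by a fixed rule, and output $\theta'$.

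Suppose $\theta'\ne\theta$. Then the bonds with $X_b'=-X_b$ separate the two sides, so they contain a minimal cut $\Gamma$. By planar duality, $\Gamma$ corresponds to a self-avoiding dual path from bottom to top. Thus $|\Gamma|>L$, and there are at most $2L\cdot3^j$ such cuts of size $j$. Flipping $\xi'$ to the right of $\Gamma$ changes $X'$ exactly on $\Gamma$, so maximality forces $\sum_{b\in\Gamma}y_bX_b\le0$. For a fixed $\Gamma$, this has probability at most $e^{-|\Gamma|/(2u)}\le e^{-4|\Gamma|}$. Since $3e^{-2}\le\frac12$,
\begin{equation}\label{e.Peierls}
\P(\theta'\ne\theta)\le2L\sum_{j>L}3^je^{-4j}\le2L\,2^{-L}e^{-2L}\le e^{-2L}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t.sharp}]
Let $\mx X$ consist of $r=\lfloor(D+1)/23\rfloor$ identical copies of each $X_b$. It has at most $7rL^2\le DL^2$ coordinates. By Lemma \ref{l.example}, it has a dependency graph of maximum degree at most $23r-1\le D$.

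Let $t\le D/800$. Since $r\ge D/46$, averaging the copies in $\mx X+\sqrt{2t}\,\mx Z$ leaves noise of variance $2t/r\le\frac18$. By \eqref{e.Peierls}, there is a function $\psi$ with values in $\{\pm1\}$ such that $\psi(\mx X+\sqrt{2t}\,\mx Z)\ne\theta$ with probability at most $\eta=e^{-2L}$.

Put $g=P_t\psi$ and $\mx Y=\mx X+\sqrt t\,\mx Z$. Then $\E\theta g(\mx Y)\ge1-2\eta$ and $\E\theta=0$, so
\[ \E g(\mx Y)^2\ge\Var g(\mx Y)\ge(1-2\eta)^2\ge\tfrac12. \]
On the other hand, $\sqrt t\,\nabla g(\mx y)=\E[(\psi(\mx y+\sqrt t\,\mx Z)-g(\mx y))\mx Z]$, which gives $t|\nabla g|^2\le1-g^2$. Hence $\E|\nabla g(\mx Y)|^2\le4\eta/t$. The log-Sobolev inequality implies the Poincar\'e inequality with constant $c(t)/2$, so $c(t)\ge t/(4\eta)$.
\end{proof}

\begin{remark}\label{r.convex}
Tilt the law of $(X_b)$ by a strong positive field on all bonds outside one straight vertical cut. The $L+1$ variables on the cut then become, in the limit, copies of a single fair sign. The Hessian of minus the log-density of $\mu*\gamma_t$ at $\mx y$ is $t^{-1}I-t^{-2}\operatorname{Cov}(\mx X\mid\mx Y=\mx y)$. So this measure is not log-concave for any $t<L+1$. By Theorem \ref{t.LSI}, it nevertheless satisfies $c(t)\le6t$ for all $t\ge230$.
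\end{remark}

\end{document}
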